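# Predicting Double Oracle Is EXPTIME-Complete on Fully Observable Games: The Price of a Shared Population

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove exponential lower bounds for the double oracle algorithm on fully observable zero-sum games that have a pure equilibrium. The bounds hold from random initial policies and under every tie-breaking rule, which answers a question of Zhang and Sandholm (2024). They already hold for *one-step games*, in which chance publicly selects one of polynomially many matrix games. On these games they survive random payoff perturbations of constant size, inexact best responses, and exploration by the meta-solver. We also show that predicting which equilibrium double oracle returns on a one-step game is EXPTIME-complete, although each matrix can be solved separately in polynomial time. Both phenomena arise because all states share one mixture over one population: the mixture carries messages between states, and the population serves as an exponentially large memory.

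**Keywords.** double oracle; policy-space response oracles; zero-sum games; smoothed analysis.

## 1 Introduction

Population-based training is a standard approach to learning in large two-player zero-sum games. Its basic form is the double oracle algorithm (McMahan et al., 2003). Each player keeps a population of policies. A *meta-solver* computes an equilibrium of the game restricted to these populations, and each player adds a best response to it. Computing the responses by reinforcement learning gives policy-space response oracles (Lanctot et al., 2017).

Zhang and Sandholm (2024) proved the first exponential iteration lower bounds for double oracle. Each of their fully observable examples needs either exponentially small target accuracy or adversarially chosen best responses. They asked whether a fully observable stochastic game can force exponentially many iterations without adversarial best responses. More generally, they asked whether the gaps between their examples can be closed, and whether modifications such as their $\alpha$-double oracle are polynomial on tree-form games.

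Later work showed that several of these examples are fragile. Dziwoki and Horčík (2025) obtain exponential speedups on two of them by perturbing the best responses. A recent preprint (arXiv:2612.39194) removes the slowdown in another by using interior meta-solvers. It was therefore plausible that full observability, together with a little noise or exploration, makes double oracle efficient.

**Our contributions.** We prove three results.

- **A robust lower bound for one-step games.** On a game with $O(d^3)$ states and polynomially many actions, every policy found in the first $3\cdot2^d$ iterations loses more than $1/3$ to the equilibrium policy (Theorem 1). This holds with high probability under payoff noise of constant size, so the smoothed complexity of double oracle is not polynomial. The bound extends to $\alpha$-double oracle and to small constant amounts of exploration and response perturbation (Corollary 6).
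- **A lower bound exponential in the number of states.** With a longer horizon, $O(d)$ states force $2^d$ iterations, and all restricted equilibria and best responses are unique (Theorem 2).
- **EXPTIME-completeness.** Predicting the output of double oracle on one-step games is EXPTIME-complete (Theorem 7). No polynomial-time algorithm can do it, unconditionally. The corresponding problems for the Lemke–Howson algorithm and Dantzig's simplex method are PSPACE-complete (Goldberg et al., 2013; Fearnley and Savani, 2015).

Variants that enlarge the action set of each state, rather than a population of whole policies, take polynomially many iterations on tree-form games (Bošanský et al., 2014; McAleer et al., 2021). Our results separate the two designs at horizon one. Table 1 compares the iteration bounds.

*Table 1. Zero-sum games of size $\mathrm{poly}(d)$ that force $2^{\Omega(d)}$ iterations. ZS denotes Zhang and Sandholm (2024).*

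| Result | Fully observable | Tree-form | Initialization | Tie-breaking | Remaining gap |
|---|---|---|---|---|---|
| ZS, Theorem 3.1 | yes | no | any | any | $2^{-\Theta(d)}$ |
| ZS, Theorem 3.2 | no | no | random | any | $\Theta(1)$ |
| ZS, Theorem 3.3 | yes | no | random | adversarial | $\Theta(1)$ |
| ZS, Theorem 3.5 | yes | yes | adversarial | adversarial | $\Theta(1/d)$ |
| **Theorem 1** | yes | yes | random | any | $\Theta(1)$ |

The idea of counting by greedy updates comes from the lower bound of Zhong and Ye (2026) for Howard's policy iteration. In their average-reward instances, the best current cycle encodes a number. Three rounds of simultaneous greedy choices read it and produce a new cycle that beats all earlier ones. Our groups of three policies resemble these cycles of states. Zhong and Ye also show that small rewards can order exponentially many encodings. Their device requires discounting; we use fingerprints modulo primes (Karp and Rabin, 1987). The aim of making each new policy beat all previous ones goes back to the bigger-number game of Zhang and Sandholm. The new difficulty is that the states of a one-step game do not interact, so every carry must pass through the meta-solver.

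## 2 Lower bounds for fully observable games

A *one-step game* has a set $\mathcal S$ of $N$ states, $K$ actions per player at each state, and payoff matrices $u_s\in[-1,1]^{K\times K}$. Chance draws a uniform state and reveals it. The players act simultaneously, and the game ends. A *policy* selects one action at each state. The row player maximizes, and the column player minimizes,
$$
u(x,y)=\frac1N\sum_{s\in\mathcal S}u_s(x(s),y(s)).
$$
We extend $u$ bilinearly to mixtures of policies. The game is *symmetric* if every $u_s$ is skew-symmetric. The *gap* of a pair of mixtures is $\max_xu(x,\sigma')-\min_yu(\sigma,y)$.

Double oracle starts from policies $x_0,y_0$. Iteration $t\ge0$ has two parts.

- *Meta-solver.* Compute optimal strategies $\sigma_t,\sigma'_t$ of the restricted game $(u(x_j,y_k))_{0\le j,k\le t}$. Return them if their gap in the full game is zero.
- *Best responses.* Append a best response $x_{t+1}$ to $\sigma'_t$ and a best response $y_{t+1}$ to $\sigma_t$.

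A *relaxed run with accuracy $\varepsilon$* allows errors in both parts. Each mixture need only be within total variation distance $1/50$ of a mixture that guarantees the restricted value up to $\varepsilon$. Each response need only be within $1/50$ of optimal at every state. Subject to these conditions, all choices are arbitrary.

A *perturbation* adds to each payoff entry an independent mean-zero random variable with values in $[-1/50,1/50]$. Zero noise is allowed. *Random initialization* draws $x_0,y_0$ uniformly, independently of each other and of the noise.

**Theorem 1.** *For every $d\ge3$ there is a symmetric one-step game with $N=O(d^3)$, $K=O(d^6\log^2d)$, and payoffs that are multiples of $1/100$, with the following properties under every perturbation.*

1. *The perturbed game has a unique equilibrium, which is a pair of pure policies $(\star,\star)$.*
2. *With probability at least $1-2^{-d}$ over the noise and random initialization, every relaxed run with accuracy $10^{-6}/d$ satisfies*
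$$
u(x_t,\star)<-\tfrac13,\qquad u(\star,y_t)>\tfrac13,\qquad 0\le t\le3\cdot2^d .
$$

Thus all mixtures of the two populations have gap greater than $2/3$ for $\exp(\Omega(N^{1/3}))$ iterations. Some assumption on initialization is necessary, since the algorithm could start at the pure equilibrium.

In a fully observable *stochastic game*, joint actions determine random transitions among observed states until a terminal payoff in $[-1,1]$ is reached. Double oracle is defined in the same way. Here the exponent can be linear in the number of states.

**Theorem 2.** *For every $d\ge2$ there is a fully observable zero-sum stochastic game with $O(d)$ states, $O(d^2)$ actions, and a pure equilibrium, with the following property. With probability at least $1-1/d$ over random initialization, each of the first $2^d$ iterations has a unique restricted equilibrium, unique best responses, and gap greater than $2/3$.*

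The construction below proves Theorem 1 and is extended in Section 4. Theorem 2 has a short separate proof in Section 3.3.

### 2.1 Formal construction

**Programs.** A *program* has $D$ binary cells, initially zero, and a finite control set $Q$ with initial element $q_0$. Control $q$ scans a cell $h(q)$. The transition map $\delta:Q\times\{0,1\}\to Q$ satisfies $\delta(q,0)\ne\delta(q,1)$. At step $n\ge0$, the program reads the bit $\beta_n$ in cell $h(q_n)$, flips that cell, and sets $q_{n+1}=\delta(q_n,\beta_n)$.

Let $z_i(n)$ count the flips of cell $i$ before step $n$. Its parity is the content of that cell. Fix $3\le d\le D$ and put $T=2^d$. We require that
$$
\text{for all }0\le n'<n<T,\text{ some cell }i\text{ has }z_i(n)-z_i(n')\in\{1,2\}. \tag{1}
$$

**States and actions.** Let $C\ge1000$ be a sufficiently large absolute integer constant. Let $\mathcal P$ consist of the first $m=CD^2$ primes that are at least $5$. The states are the pairs $s=(i,p)$ of a cell and a prime in $\mathcal P$, so $N=Dm$.

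A *label* at $(i,p)$ is a triple $c=(q,a,z)\in Q\times\mathbb Z_p\times\mathbb Z_{2p}$. We call $a$ its *clock*. The initial label is $c_{\rm in}=(q_0,0,0)$, and the two successors of $c$ are
$$
c^\beta=\bigl(\delta(q,\beta),\ a+1,\ z+\mathbf 1\{h(q)=i\}\bigr),\qquad\beta\in\{0,1\}.
$$
There are three kinds of actions:

- the *working* actions $(c,r)$, where $c$ is a label and $r\in\{0,1,2\}$;
- one action $\star$;
- interchangeable *blank* actions.

We add just enough blanks that all states have the same number $K$ of actions and, at each state, at most a fraction $10^{-7}/D$ of the actions are not blank.

**Payoffs.** We work with the scaled payoffs $U_s=100u_s$ and $U=100u$. Set
$$
U_s=W_s-W_s^{\mathsf T}+V_s-V_s^{\mathsf T}. \tag{2}
$$
Table 2 lists all nonzero entries of $W_s$.

*Table 2. The matrix $W_s$, column by column.*

| Column | Row with entry $80$ | Row with entry $60$ | Row with entry $40$ |
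|---|---|---|---|
| blank | $(c_{\rm in},0)$ | none | $\star$ |
| $(c,0)$ | $(c,1)$ | $(c^1,0)$ | $\star$ |
| $(c,1)$ | $(c,2)$ | none | $\star$ |
| $(c,2)$ | $(c^0,0)$ | $(c^1,0)$ | $\star$ |

The entry $V_s(\alpha,\alpha')$ is $1$ in the following cases and $0$ otherwise.

1. *Order.* Both actions are working, and their labels satisfy $z-z'\equiv1$ or $2\pmod p$.
2. *Signal.* Both actions have the same label $(q,a,z)$, with $h(q)=i$. Moreover, $(r,r')=(2,0)$ if $z$ is even, and $(r,r')=(0,2)$ if $z$ is odd.
3. *Start.* The action $\alpha$ is working and $\alpha'$ is blank.

All entries of $U_s$ are integers of absolute value at most $81$.

### 2.2 Binary encoding and policy payoffs

For $0\le n<T$ and $r\in\{0,1,2\}$, define the policy
$$
\pi[n,r](i,p)=\bigl((q_n,\ n\bmod p,\ z_i(n)\bmod2p),\ r\bigr).
$$
If its label at a state is $c$, then the label for step $n+1$ is $c^{\beta_n}$. Let $\pi_0$ be any policy that uses only blanks, and write $\pi_{3n+r+1}=\pi[n,r]$.

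**Lemma 3 (Payoff ordering).** *For $0\le n<T$,*
$$
U(\pi[n,1],\pi[n,0])=U(\pi[n,2],\pi[n,1])=80,\qquad U(\pi[n,2],\pi[n,0])=\frac{1-2\beta_n}{D}. \tag{3}
$$
*Moreover, $U(\pi[n,r],\pi_0)\ge1$, and for all $n'<n$ and all $r,r'$,*
$$
U(\pi[n,r],\pi[n',r'])\ge\frac1{2D}. \tag{4}
$$

*Proof.* The three policies of step $n$ have equal labels. Table 2 gives the first two payoffs in (3). Only the signal contributes to the third, and it does so at the $m$ states with $i=h(q_n)$. The bound against $\pi_0$ follows from the start rule.

For (4), put $\Delta_i=z_i(n)-z_i(n')\ge0$. Call $(i,p)$ *exceptional* if $p$ divides one of
$$
n-n',\qquad n-n'+1,\qquad\Delta_i+1,\qquad\Delta_i+2 .
$$
These are positive integers below $5^D$. Hence each cell has at most $4D$ exceptional primes.

Consider any other state. Let $\alpha$ be the action of the later policy there, and $\alpha'$ that of the earlier one. By Table 2, $W_s(\alpha',\alpha)\ne0$ would require $n'\equiv n$ or $n'\equiv n+1\pmod p$. Similarly, $V_s(\alpha',\alpha)\ne0$ would require $n'\equiv n$, or $-\Delta_i\equiv1$ or $2\pmod p$. Both entries therefore vanish, and $U_s(\alpha,\alpha')\ge V_s(\alpha,\alpha')\ge0$. For the cell supplied by (1), the order rule gives $V_s(\alpha,\alpha')=1$. Summing over states,
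$$
N\,U(\pi[n,r],\pi[n',r'])\ge(m-4D)-81\cdot4D^2\ge m/2.\qquad\square
$$

The *binary counter* is the program with $D=d$, $Q=\{0,\ldots,d-1\}$, $q_0=0$, and
$$
h(q)=q,\qquad\delta(q,0)=0,\qquad\delta(q,1)=\min\{q+1,d-1\}.
$$
Until it overflows, it repeatedly adds one to the number held in its cells.

**Lemma 4.** *The binary counter satisfies (1).*

*Proof.* Each increment takes at least one step, so cell $d-1$ does not change from $1$ to $0$ during steps $0,\ldots,T-2$. Let $i$ be the highest cell flipped during steps $n',\ldots,n-1$. A flip of cell $i$ from $1$ to $0$ is immediately followed by a flip of cell $i+1$. Such a flip can therefore occur only at the last step of this interval. Flips of a cell alternate in direction, so cell $i$ is flipped once or twice. $\square$

## 3 Proofs of the iteration lower bounds

### 3.1 Binary counting under double oracle

**Lemma 5 (Simulation).** *Let $0\le t<3T$. Suppose that a mixture $\sigma$ of $\pi_0,\ldots,\pi_t$ satisfies*
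$$
U(\sigma,\pi_j)\ge-\frac1{1000D},\qquad0\le j\le t.
$$
*Let $\hat\sigma$ be a mixture of the same policies within total variation distance $1/50$ of $\sigma$. Against $\hat\sigma$, at every state $s$, the action $\pi_{t+1}(s)$ earns at least $8$ more under $U_s$ than any other action.*

**Proof overview.** Suppose that $\pi[n,0]$ has just been added. Three iterations execute step $n$.

**Iteration 1.** The policy $\pi[n,0]$ beats the rest of the population, so the meta-solver selects it. The response is $\pi[n,1]$.

**Iteration 2.** The same argument selects $\pi[n,1]$. The response is $\pi[n,2]$.

**Iteration 3.** If $\beta_n=0$, then $\pi[n,2]$ beats the rest of the population and is selected. If $\beta_n=1$, the three newest policies form a rock–paper–scissors cycle with one weak edge. The restricted equilibrium then puts weight close to $1/2$ on each of $\pi[n,0]$ and $\pi[n,2]$. Every state can distinguish these two mixtures by a constant margin, although only a fraction $1/D$ of the states hold the bit. Each state responds with $(c^{\beta_n},0)$, which gives $\pi[n+1,0]$.

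Appendix A contains the proof.

### 3.2 Proof of Theorem 1

*Proof.* Apply the construction to the binary counter. Then $N=Cd^3$, and the largest prime is $O(d^2\log d)$. There are $O(d^5\log^2d)$ working actions per state, so $K=O(d^6\log^2d)$.

Write the scaled perturbed payoffs as $\widetilde U_s=U_s+\xi_s$, where all entries of $\xi_s$ lie in $[-2,2]$. For $\alpha\ne\star$,
$$
\widetilde U_s(\star,\alpha)\ge38,\qquad|\widetilde U_s(\star,\star)|\le2,\qquad\widetilde U_s(\alpha,\star)\le-38. \tag{5}
$$
Playing $\star$ everywhere is thus a strict saddle point, and hence the unique equilibrium.

**The random event.** Put $\tau=1/(3000d)$ and $f=\tau/400$. Call a state *good* if both initial policies are blank there. States fail to be good independently, each with probability at most $f/2$. By the Chernoff bound, at most $fN$ states fail, except with probability $e^{-fN/6}$.

Condition on the initial policies. Set $\bar x_0=x_0$, $\bar y_0=y_0$, and $\bar x_j=\bar y_j=\pi_j$ for $j\ge1$. These policies do not depend on the noise. By Hoeffding's inequality and a union bound,
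$$
\Bigl|\frac1N\sum_{s\text{ good}}\xi_s(\bar x_j(s),\bar y_k(s))\Bigr|\le\frac\tau2,\qquad0\le j,k\le3T, \tag{6}
$$
except with probability $2(3T+1)^2e^{-N\tau^2/32}$. Since $N=Cd^3$, the two failure probabilities sum to at most $2^{-d}$ when $C$ is large enough. Assume that neither failure occurs.

**The trajectory.** We show by induction that $x_t=\bar x_t$ and $y_t=\bar y_t$ on good states for all $t\le3T$. Suppose this holds through index $t<3T$. Each remaining state contributes an error of at most $164/N$, so (6) gives
$$
|\widetilde U(x_j,y_k)-U(\pi_j,\pi_k)|\le\tau/2+164f\le\tau,\qquad j,k\le t. \tag{7}
$$
The matrix $(U(\pi_j,\pi_k))$ is skew-symmetric and has value zero. The scaled restricted value therefore lies in $[-\tau,\tau]$.

The scaled accuracy of the run is at most $\tau$. Identify mixtures with distributions on the indices $0,\ldots,t$. By (7) and skew-symmetry, a $\tau$-optimal mixture $\sigma$ of either player satisfies $U(\sigma,\pi_j)\ge-3\tau=-1/(1000d)$ for all $j\le t$. Lemma 5 therefore applies to both mixtures used by the run.

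At a good state, the noise reduces the margin in Lemma 5 from $8$ to no less than $4$. The scaled tolerance for responses is $2$. Both players must choose $\pi_{t+1}(s)$, which completes the induction.

No policy through index $3T$ uses $\star$ at a good state. By (5), each loses at least $38(1-f)-2f>37$ scaled units against $\star$. $\square$

### 3.3 Proof of Theorem 2

*Proof.* Play starts at state $d$ and moves through states $d-1,\ldots,1$. State $0$ is terminal with payoff zero. The actions are the digits in $\mathbb Z_4$, an action $\star$, and $10d^2$ blanks, which we treat as copies of one action. Put $\rho=1/(8d)$ and $\ell_i=1-2\rho i\ge3/4$.

At state $i\ge1$, equal actions lead to state $i-1$. Unequal actions lead there with probability $\rho$, and otherwise end the game with payoff $R_i$. The matrix $R_i$ is skew-symmetric, and its positive entries are as follows:

- $R_i(a+1,a)$ equals $\ell_i$ for even digits $a$ and $1/2$ for odd digits $a$;
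- $R_i(a,\text{blank})$ equals $1/2$ for $a=0$ and $1/4$ for the other digits;
- $R_i(\star,\alpha)=1/4$ for $\alpha\ne\star$.

There are $O(d)$ terminal payoffs. Playing $\star$ everywhere is an equilibrium. With probability at least $1-1/d$, both initial policies are blank everywhere.

Under any pair of policies, every nonterminal state is reached with positive probability, through a single sequence of states. A best response must therefore be optimal at every state. Let $v_i\ge0$ be its value at state $i$ against a fixed pure policy. If $R$ is the largest entry of $R_i$ in the opponent's column, then
$$
v_i=\max\{v_{i-1},\ (1-\rho)R+\rho v_{i-1}\}.
$$
Against blanks, $v_i<1/2$ for all $i$, so the unique response is $0$ everywhere.

Define $b_n(i)=\lfloor n/2^{i-1}\rfloor\bmod4$. For $n<2^d-1$, let $j$ be the lowest state at which $b_n$ is even. Below $j$, the values stay under $1/2$, so the unique optimal action increments the digit. The same action is uniquely optimal at $j$, and $v_j\ge\ell_j-\rho$. This exceeds $1/2$ and every $\ell_i$ with $i>j$. Above $j$, the unique optimal action therefore copies the digit. Thus the unique best response to $b_n$ is $b_{n+1}$.

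For $n'<n<2^d$, the policies $b_n$ and $b_{n'}$ agree above the highest binary position at which $n$ and $n'$ differ. At that position, the digit of $b_n$ is larger by one. Hence $b_n$ earns at least $(1-\rho)/2-\rho>0$ against $b_{n'}$. It earns at least $(1-\rho)/4-\rho>0$ against blanks. The newest policy is therefore always the unique restricted optimal strategy, and double oracle adds $b_0,b_1,\ldots,b_{2^d-1}$ in order. Each response earns at least $(1-\rho)/2>1/3$, which gives the gap. $\square$

### 3.4 Modified algorithms

**Corollary 6.** *The conclusion of Theorem 1 holds for each of the following modifications of double oracle.*

1. *A response is added only if it improves on the restricted value by at least $\alpha$, where $\alpha\le1/3$.*
2. *The restricted equilibrium is mixed, with weight at most $1/50$, with any exploration distribution on the population.*
3. *The restricted game is solved with entropy regularization at temperature at most $10^{-7}/d^2$.*
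4. *Before each best-response computation, every payoff is temporarily changed by at most $1/100$.*

*Proof.* In an exact run, every best response earns more than $0.37$, and the restricted value is within $\tau/100$ of zero. The test in item 1 therefore always passes. Items 2 and 4 produce relaxed runs. In item 3, regularization at temperature $\vartheta$ loses at most $2\vartheta\ln(t+1)\le10^{-6}/d$ in the guaranteed value for $t\le3T$. This also produces a relaxed run. $\square$

Item 4 covers the terminal-payoff perturbations of Dziwoki and Horčík (2025) at a small constant noise level. We make no claim about larger noise, or about their variant that perturbs every pure policy separately.

## 4 The complexity of predicting double oracle

Fix any implementation of exact double oracle that solves restricted games and breaks ties in time polynomial in the sizes of the game and the populations. The *prediction problem* takes as input a one-step game with explicit rational matrices, initial policies, and a state–action pair. It asks whether the returned row mixture uses that pair with positive probability.

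**Theorem 7.** *The prediction problem is EXPTIME-complete. Hardness holds for symmetric games on which the output does not depend on tie-breaking.*

The programs of Section 2 have only polynomially many cells. To go beyond polynomial space, we let them search the population.

### 4.1 Formal construction

**Programs with a table.** Designate some cells as a register. Give them weights $\gamma_i=1,2,4,\ldots$, and give all other cells weight zero. The *key* $\Lambda_n<2^D$ is the weighted sum of the cells before step $n$.

Designate disjoint sets of *store*, *query*, *accepting* and *rejecting* controls. The last two are the *halting* controls. A store step is an ordinary step, and we say that it stores $\Lambda_n$. A query step also flips its scanned cell, but its transition uses $\beta_n=1$ if $\Lambda_n$ was stored earlier and $\beta_n=0$ otherwise.

We call the program *admissible* if it satisfies (1), reaches a halting control at a step below $T$, and meets the following conditions.

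- **(A1)** No key is stored twice or stored after being queried.
- **(A2)** Query controls scan a cell of weight zero, and this cell contains $0$ at every query step.
- **(A3)** The sets $\delta(Q,0)$ and $\delta(Q,1)$ are disjoint.
- **(A4)** In the undirected graph with edges $\{q,\delta(q,\beta)\}$, every store control is at distance at least three from every query control.

**States and actions.** Append a component $e\in\mathbb Z_p$ to each label. It is zero in $c_{\rm in}$ and becomes $e+\gamma_{h(q)}(1-2\beta)$ in $c^\beta$. The policies $\pi[n,r]$ then have $e=\Lambda_n\bmod p$. A label inherits the type of its control. Replace $\star$ by two copies $\star_0,\star_1$ that tie with each other.

**Payoffs.** Put $g=1/(4D)$ and $\theta=g^2/400$. Make the following changes in order.

- **(M1)** Set $W_s(\star_1,(c,0))=90$ for accepting labels $c$, and $W_s(\star_0,(c,0))=90$ for rejecting labels $c$.
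- **(M2)** Set $W_s((c^1,0),(c,2))=80-\theta$ for query labels $c$.
- **(M3)** Form $U_s$ by (2) and add $g(Z_s-Z_s^{\mathsf T})$. Here $Z_s((c,0),(c',0))=1$ if the control of $c$ lies in $\delta(Q,1)$ and $c'$ is a store label. All other entries of $Z_s$ are zero.
- **(M4)** If a store label $c'$ and a query label $c$ have the same component $e$, overwrite $U_s((c',0),(c,2))$ by $\theta$ and the transposed entry by $-\theta$.

The game remains symmetric. Apart from the entries changed by (M1) and their transposes, all scaled payoffs have absolute value at most $82$.

### 4.2 Table lookup under double oracle

**Lemma 8 (Simulation with a table).** *For an admissible program, exact double oracle started from $x_0=y_0=\pi_0$ returns the policy that plays $\star_1$ everywhere if the program accepts, and $\star_0$ everywhere if it rejects.*

**Proof overview.** Ordinary steps proceed as in Lemma 5. At a query step with an unstored key, $\pi[n,2]$ beats the whole population. The response $(c^0,0)$ then wins by the small margin $\theta$.

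If the key was stored at step $n'$, then (M4) makes the old policy $\pi[n',0]$ beat $\pi[n,2]$. Every restricted equilibrium must give this old policy weight at least $g/100$, however large the population has become. By (M3), this is enough to change the response to $(c^1,0)$ at every state. Appendix B contains the proof.

### 4.3 Completing the proof of Theorem 7

*Proof.* Every iteration before termination adds a new policy to at least one population. There are thus at most $2K^N$ iterations, each taking exponential time. The problem lies in EXPTIME.

For hardness, fix a deterministic one-tape Turing machine that decides an EXPTIME-complete language, and fix an input. Its computation tableau has exponentially many rows and columns over a fixed alphabet. Each entry is determined by three entries of the preceding row.

Encode triples (row, column, symbol) as keys, and process the tableau row by row. The first row is computed from the input. For each later entry, query all possible symbols at the three preceding positions, compute the entry, and store its key. Stop when an accepting or rejecting machine state appears. This procedure uses polynomial workspace and exponentially many steps, and it satisfies (A1).

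We turn it into a program of polynomial size as follows.

- Keep the input and the workspace head position in the control. To read or write a cell, flip it once, and flip it again if necessary.
- Let queries scan a dedicated cell of weight zero that is flipped back afterwards. This gives (A2).
- Subdivide every transition by two idle steps on a spare cell, and idle forever after halting. This gives (A4).
- Alternate these steps with steps of a binary counter on $d$ new cells. Choose $d$ polynomial in the input length so that halting occurs before step $2^d$. Stores and queries occur only on the main program's turns.
- Record the last transition bit in the control. This gives (A3).

The last two operations preserve (A4), because forgetting the added components maps adjacent controls to adjacent or equal controls. An interval that contains a counter step satisfies (1) by Lemma 4. Any other nonempty interval is a single step and satisfies (1) trivially.

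The program is therefore admissible, and its game can be written down in polynomial time. By Lemma 8, double oracle returns a mixture using $\star_1$ at any given state exactly when the machine accepts. $\square$

By the time hierarchy theorem, the prediction problem is not in P. Unless PSPACE equals EXPTIME, no polynomial-space algorithm reproduces the output of double oracle, whether by pruning its population or by any other means.

## 5 Conclusion

Double oracle can need exponentially many iterations on fully observable games without adversarial tie-breaking. At horizon one, a stretched-exponential bound persists under small constant amounts of payoff noise, response error and exploration. On the same class of games, the exact algorithm can simulate any exponential-time computation. Our one-step games have polynomially many actions per state. We do not know whether a constant number suffices, or whether the exponent $N^{1/3}$ can be made linear.

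## Appendix A. Proof of Lemma 5

If $t=3n+3$ and $\beta_n=1$, let $\nu_t$ be the uniform mixture of $\pi[n,0]$ and $\pi[n,2]$. Otherwise let $\nu_t$ be the point mass at $\pi_t$. Suppose that $U(\sigma,\pi_j)\ge-\eta$ for all $j\le t$, where $0\le\eta\le1/(1000D)$. For use in Appendix B, we rely on (4) only with the weaker margin $g=1/(4D)$.

**Step 1. The mixture $\sigma$ is within distance $1/100$ of $\nu_t$.** If $\nu_t$ is a point mass, Lemma 3 shows that $\pi_t$ beats every earlier policy by at least $g$. Hence
$$
-\eta\le U(\sigma,\pi_t)\le-g\,(1-\sigma(\pi_t)).
$$
The distance is at most $\eta/g\le0.004$. In particular, $\sigma=\nu_t$ when $\eta=0$.

In the other case, let $w_r=\sigma(\pi[n,r])$, and let $o$ be the total weight on earlier policies. Testing $\sigma$ against the three newest policies gives
$$
80w_1-\frac{w_2}D\ge go-\eta,\qquad80(w_2-w_0)\ge go-\eta,\qquad\frac{w_0}D-80w_1\ge go-\eta .
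$$
Multiply these inequalities by $80$, $1/D$ and $80$, respectively, and add them. The left sides cancel, so $o\le\eta/g\le0.004$.

The third inequality gives $w_1\le(1/D+\eta)/80<0.005$. The second gives $w_0-w_2\le\eta/80$. The sum of the first and third gives $w_2-w_0\le2D\eta$. The distance from $\nu_t$ is therefore at most
$$
o+w_1+\tfrac12|w_0-w_2|\le0.004+0.005+0.001=0.01 .
$$

**Step 2. The response to $\nu_t$ has margin $18$.** Fix a state $s$ and put $\alpha^*=\pi_{t+1}(s)$. If $\nu_t$ is a point mass, Table 2 gives $\alpha^*$ the $W_s$-payoff $80$ and every other action at most $60$. In the mixed case, $\alpha^*=(c^1,0)$ has expected $W_s$-payoff $60$, and every other action has at most $40$.

Table 2 also shows that $W_s(\alpha',\alpha^*)=0$ for each action $\alpha'$ played by $\nu_t$. For $\alpha'=(c,0)$ and $\alpha^*=(c^1,0)$, this uses $a+2\not\equiv a\pmod p$. In the remaining cases it follows from the index $r$, or from $\alpha'$ being blank.

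By (2), all entries satisfy $U_s\le W_s+1$, and the entries $(\alpha^*,\alpha')$ satisfy $U_s\ge W_s-1$. The margin is at least $18$.

**Step 3. Pass to $\hat\sigma$.** The distance from $\hat\sigma$ to $\nu_t$ is at most $0.03$. The difference of two rows of $U_s$ takes values in $[-162,162]$. The margin against $\hat\sigma$ is thus at least $18-324\cdot0.03>8$. $\square$

## Appendix B. Proof of Lemma 8

**Step 1. Payoff ordering in the modified game.** Equation (3) still holds, with $\beta_n$ replaced by the content of the scanned cell. At query steps this content is $0$ by (A2). Payoffs against $\pi_0$ are unchanged.

Consider policies from different steps. Change (M2) preserves the support of $W_s$ and the bound $80$ between working actions. Change (M3) moves each payoff by at most $g$. Change (M4) affects only pairs $\pi[n',0],\pi[n,2]$ in which $n'$ is a store step and $n$ is a query step.

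If the two keys differ, (M4) acts only at primes dividing $\Lambda_n-\Lambda_{n'}$, of which there are at most $D$. Declare these exceptional as well. For all pairs except store–query pairs with equal keys, the proof of Lemma 3 now shows that the later policy wins by at least
$$
\frac{m-5D-81\cdot5D^2}{Dm}-g\ge g .
$$
If the two keys agree, (A1) shows that $n'<n$ and that $n'$ is unique for this query. In that case
$$
U(\pi[n',0],\pi[n,2])=\theta. \tag{8}
$$

We now prove by induction that both players add $\pi_1,\pi_2,\ldots$ until a halting control is reached. At each such iteration, the restricted game is skew-symmetric. An optimal mixture $\sigma$ of either player therefore satisfies $U(\sigma,\pi_j)\ge0$ for all $j\le t$. The algorithm does not stop, because $\star_0$ beats every policy in the populations.

**Step 2. Ordinary iterations.** Suppose that $\pi_t$ has no halting label and is not the third policy of a query step. Step 1 of Appendix A applies with $\eta=0$.

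The relevant columns of $W_s$ are those of Table 2, with two copies of $\star$. All entries satisfy $U_s\le W_s+2$. By (A4), change (M4) does not affect the entries $(\alpha^*,\alpha')$ in Step 2 of Appendix A, so these satisfy $U_s\ge W_s-2$. The margin against $\nu_t$ is at least $16$. Against $\sigma$ it is at least $16-360/100>0$. Both players add $\pi_{t+1}$.

**Step 3. A query with an unstored key.** Let $L=\pi[n,2]$ be the third policy of a query step. Fix a state, and let $(c,2)$ be the action of $L$ there.

The candidates $(c^0,0)$ and $(c^1,0)$ have the same component $z$, and neither has a store label. Against $L$, the first earns at least $79$ and the second earns exactly $\theta$ less. Every other action earns at most $42$.

If the key was not stored, $L$ beats every earlier policy. Then $\sigma$ is the point mass at $L$, and the unique response is $(c^0,0)$, as required.

**Step 4. A query with a stored key.** Suppose instead that the key was stored at step $n'$, and put $\omega=\pi[n',0]$. Let $\lambda$, $w$ and $o$ be the weights of $\sigma$ on $L$, on $\omega$, and on all other policies.

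The labels of $L$ and $\pi[n',1]$ have different controls, so Table 2 gives $U(L,\pi[n',1])\le1$. Test $\sigma$ against $L$, $\pi[n',1]$ and $\omega$. Using Step 1 and (8), we obtain
$$
\theta w-go\ge0,\qquad\lambda-80w+82o\ge0,\qquad-\theta\lambda+82o\ge0 .
$$
The first inequality gives $o\le gw/400$. The second then gives $w\le1/79$, and hence $\lambda\ge49/50$. Combining the first and third gives
$$
w\ge\frac{go}\theta\ge\frac{g\lambda}{82}\ge\frac g{100}.
$$

No policy in the population has a halting label. By the payoffs in Step 3, $(c^0,0)$ earns at least $79\lambda-82(1-\lambda)>75$ against $\sigma$. Every action other than the two candidates earns at most $42\lambda+82(1-\lambda)<43$. It remains to compare the candidates.

Let $(c',0)$ be the action of $\omega$ at this state. A nonzero entry of $W_s$ between $(c^\beta,0)$ and $(c',0)$, in either direction, would place the controls of $c$ and $c'$ within distance two. This is excluded by (A4). The contributions of $V_s$ are equal for the two candidates. By (A3) and (M3), $(c^1,0)$ therefore earns exactly $g$ more than $(c^0,0)$ against $\omega$. Its advantage against $\sigma$ is at least
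$$
-\theta\lambda+gw-164o\ \ge\ -\frac{g^2}{400}+0.59\,gw\ \ge\ (0.0059-0.0025)\,g^2>0 .
$$
The unique response is $(c^1,0)$ at every state, as required.

**Step 5. Termination.** Let $n$ be the first step with a halting control. The policy $\pi[n,0]$ beats all earlier policies, so it is the unique restricted optimal strategy. By (M1), the appropriate action $\star_0$ or $\star_1$ earns $90$ against it at every state, while every other action earns at most $82$.

Both players add the corresponding policy. It beats the rest of the population and is an equilibrium policy of the full game. The next iteration selects it, finds gap zero, and returns it. $\square$
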